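# Estimating the Effect of an Entire Treatment History with Propensity-Score Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed effects in a propensity score can remove time-constant unmeasured confounding when the outcome is measured only once, but existing theory covers the last few treatments and excludes cumulative exposure. We determine when the effect of the entire history can be estimated under a structural nested mean model. From each unit's own treatments we build an instrument that equals a weighted sum of its true treatment residuals, up to an error exponentially small in the number of periods $T$, under unrestricted feedback. With $N$ units, the resulting estimator is asymptotically normal when $\log N\ll T\ll N$. We derive an information bound and attain it for exogenous and for finite-state Markov covariates. With exogenous covariates, the cumulative effect obeys a dichotomy. Every analytic link other than the logistic allows estimation at the rate $\sqrt{T/N}$, which is optimal even when the fixed effects are known. Under the logistic link the effect is not identified at any $T$.

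## 1 Introduction

Many questions about time-varying treatments concern accumulated exposure, such as years of smoking or the share of a campaign spent attacking an opponent. The outcome is often recorded once, at the end. Marginal structural models (Robins, Hernán and Brumback, 2000) and structural nested mean models (Robins, 1994) answer such questions when all confounders are measured. Blackwell and Yamauchi (2021) showed that a unit fixed effect in a logit or probit propensity score can absorb a time-constant unmeasured confounder, even with one outcome per unit. Their theorem lets $T$ grow in proportion to $N$ and concerns a fixed number of final treatments. They name the exclusion of cumulative exposure as the main cost of the latter restriction.

One might expect this restriction to be unavoidable. The fixed effect is learned from how often a unit is treated, and how often it is treated is the exposure of interest. Scale adds a second difficulty. Given the fixed effect, the share of treated periods typically has variance of order $1/T$. An incidental parameter bias of the usual order $1/T$ is therefore as large as the signal.

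We show that the restriction can nevertheless be lifted, and we describe when. First, we construct an instrument whose bias decays exponentially in $T$, without a model for the covariates (Theorem 1). It gives valid inference whenever $\log N\ll T\ll N$, with no mixing condition on the outcome (Theorem 2). Second, we find the information that survives the fixed effect (Theorem 3 and Proposition 3). It is the part of a treatment's impact on total exposure that is not proportional to the sensitivity of its log-odds to the fixed effect. Third, we settle the case of cumulative exposure with exogenous covariates (Theorem 4). The logistic is the only analytic link under which the effect cannot be estimated consistently, so logit and probit give opposite answers. This reverses the role of the logistic link in Chamberlain (2010), where it alone permits root-$N$ estimation of a two-period binary choice model.

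Our estimator is a form of g-estimation (Robins, 1994; Vansteelandt and Joffe, 2014), and it builds on work on nonlinear panels. Hahn and Kuersteiner (2011) and Fernández-Val and Weidner (2016) correct the leading bias in dynamic models. Bonhomme (2012) constructs moments that are exactly free of fixed effects. Dhaene and Weidner (2023), Bonhomme, Jochmans and Weidner (2024) and Beyhum et al. (2026) obtain corrections of high or infinite order in likelihood models that condition on the covariate path. Bonhomme, Dano and Graham (2025) characterize the moments that remain valid under unrestricted feedback, and note that the binary logit model has no informative ones. Theorem 1 supplies moments of their type up to an exponentially small error.

There are limitations. We model how the effect depends on the past, because a marginal structural model alone is not enough (Proposition 2). If effects vary with the unmeasured confounder, our confidence intervals cover a weighted average effect, and for the unweighted average we prove only consistency. The propensity score must be correctly specified, and identification through the shape of the link alone can be weak. We do not claim that $T\gg\log N$ is necessary, and we report no simulations.

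The problem is also related to causal inference with many simultaneous treatments and a shared confounder (Wang and Blei, 2019). Identification can fail there (D'Amour, 2019), and auxiliary variables or null treatments can restore it (Miao et al., 2023). Our treatments are sequential and may all affect the outcome. Arkhangelsky and Imbens (2018) remove fixed effects by conditioning on a sufficient statistic. Our negative result arises when that statistic is the exposure itself.

Section 2 gives the motivating question and Section 3 a simple illustration. Section 4 reviews the structural models. Section 5 presents the estimator and the information bound, Section 6 applies them to cumulative exposure, and Section 7 concludes. Proofs are in the appendices.

## 2 Motivating Application: Negativity over a Whole Campaign

Blackwell and Yamauchi study 201 statewide races in the United States, with a median length of 20 weeks. They estimate the effect of negative advertising in the last five weeks. A candidate choosing a strategy also wants to compare a campaign that is negative throughout with one that never is. Unmeasured features of a race affect both its overall tone and its result. Polls respond to earlier advertising and influence later advertising, and each race yields one vote share. We ask whether data of this form can answer the candidate's question.

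## 3 Simple Illustration: Unit-specific Experiments with Exogenous Covariates

We drop the unit index when possible. Suppose that covariates $V_1,\dots,V_T$ are fixed at baseline and may depend arbitrarily on a fixed effect $\alpha$. Given these, the binary treatments $D_t$ are independent with probabilities $\pi_t=F(\alpha+V_t^\top\beta_0)$. Throughout the paper we write
$$
e_t=D_t-\pi_t,\qquad v_t=\pi_t(1-\pi_t),\qquad f_t=F'(\alpha+V_t^\top\beta_0),\qquad w_t=f_t/v_t .
$$
Thus $w_t$ is the derivative of the log-odds with respect to $\alpha$. Let $A=T^{-1}\sum_tD_t$. Suppose that the conditional mean of the outcome $Y$ is $\gamma_0A$ plus an arbitrary function of time-constant variables. Then $\gamma_0$ is the effect of always rather than never being treated.

If $\alpha$ were known, any sum $\sum_th_te_t$ with fixed weights would be a valid instrument for $A$. Its conditional covariance with $A$ is $T^{-1}\sum_th_tv_t$. To make it insensitive to small errors in $\alpha$, we need $\sum_th_tv_tw_t=0$. An instrument can be both insensitive and relevant exactly when $w_t$ varies over time.

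Call $F$ *logistic* if $\log\{F/(1-F)\}$ is affine. Such a link has constant $w_t$. The next result shows that the resulting failure is exact.

**Proposition 1.** *Let $F$ be logistic and $\delta>0$. There is $\bar\gamma>0$, depending only on $F$ and $\delta$, with the following property. For every $T$ and every joint law of $(\alpha_0,V_1,\dots,V_T)$, there are two models of the above form with binary $Y$ and $|\alpha-\alpha_0|\le\delta$ that give the same law to the observed data. One has $\gamma_0=0$ and the other has $\gamma_0=\bar\gamma$.*

The gap $\bar\gamma$ does not shrink as the panel grows. For other links, the calculation above removes only first-order sensitivity to $\alpha$. The remaining terms are as large as the signal, and Section 5 removes them.

## 4 Review of Marginal and Nested Structural Models

Let $Y(\bar d)$ be the potential outcome under $\bar d\in\{0,1\}^T$. The cumulative marginal structural model is
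$$
E[Y(\bar d)]=E[Y(\bar 0)]+\gamma_0\,T^{-1}\textstyle\sum_td_t. \tag{4.1}
$$
It restricts only an average over $\alpha$, and this is too little.

**Proposition 2.** *Let $F$ be the logit or probit link and let $\alpha$ be uniform on three points. Let the covariates be bounded and follow any dynamics that do not involve $\alpha$. There is $\bar\gamma>0$, independent of $T$, such that a single law of the observed data, with binary $Y$, is compatible with sequential ignorability given $\alpha$ and with (4.1) for every $|\gamma_0|\le\bar\gamma$.*

A structural nested mean model instead specifies the effect of one last treatment at time $t$, given the past. Subtracting these effects from $Y$ leaves a variable that is uncorrelated with each treatment residual $e_t$ given the past. G-estimation exploits this fact. In our setting the residuals are not observed.

## 5 Fixed-effect Instruments

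### 5.1 Setting and Assumptions

Units are independent and identically distributed, with a law that may change with $(N,T)$. Let $H_t$ be the observed history just before $D_t$. Let $\xi$ collect time-constant variables of any dimension, including the unobserved scalar $\alpha$. Put $\mathcal F_t=\sigma(\xi,H_t)$ and $\mathcal F_t^+=\sigma(\xi,H_t,D_t)$. The vectors $V_t$ and $b_t$ are known functions of $H_t$. Covariates may depend on $\xi$ and on all earlier data.

**Assumption 1 (Unit-specific sequential ignorability).** The potential outcomes are integrable and $Y=Y(\bar D_T)$. For all $t$ and $\bar d$, $Y(\bar d)$ is independent of $D_t$ given $\mathcal F_t$, and $P(D_t=1\mid\mathcal F_t)=\pi_t=F(\alpha+V_t^\top\beta_0)$.

**Assumption 2 (Structural nested mean model).** For all $t$,
$$
E\big[Y(\bar D_{t-1},1,0,\dots,0)-Y(\bar D_{t-1},0,0,\dots,0)\mid\mathcal F_t\big]=b_t^\top\gamma(\xi)/T .
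$$

We say that effects are *constant* if $\gamma(\xi)=\gamma_0$. The choice $b_t=1$ implies (4.1) with slope $E[\gamma(\xi)]$, by Lemma 1(ii) and the g-formula. Other choices let the effect vary with time, covariates or past treatment. Define the exposure and its impulse response by
$$
A=T^{-1}\sum_tb_tD_t,\qquad \rho_t=T\big\{E[A\mid\mathcal F_t,D_t=1]-E[A\mid\mathcal F_t,D_t=0]\big\}.
$$
The response $\rho_t$ counts both the treatment at $t$ and the later treatments that it induces.

**Assumption 3 (Regularity conditions).** The constants $K,c_0>0$ and the sets below do not depend on $N$ or $T$.

1. $F$ is a real analytic distribution function with $F'>0$, and $|V_t|\le K$. The vector $\theta=(\alpha,\beta_0)$ lies in a known compact convex set $\Theta=\mathcal A\times\mathcal B$, where $\mathcal A$ is an interval of positive length.
2. Let $x_t=(1,V_t^\top)^\top$. Over any $m$ consecutive periods, the smallest eigenvalue of $m^{-1}\sum_tx_tx_t^\top$ is at least $c_0$ with probability at least $1-Ke^{-c_0m}$.
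3. $|b_t|$, $|\gamma(\xi)|$, $|\rho_t|$ and $E[Y^4\mid\mathcal F_T^+]$ are at most $K$.

The first condition covers logit and probit and implies positivity. The second asks for variation within units. It allows lagged treatments but excludes slowly varying trends from $V_t$. The bound on $\rho_t$ says that one treatment does not trigger an unbounded number of others on average.

Below, $c$ and $C$ denote positive constants free of $N$, $T$ and the tuning parameter $\varepsilon$. For any weights $h_t$ we write $S_h=T^{-1/2}\sum_th_te_t$.

### 5.2 Proposed Method

Choose a small $\varepsilon>0$ and put $L=\lfloor\varepsilon T\rfloor$ and $n=T-3L$. The method has four steps.

**1. Pilot.** For each unit, let $\tilde\theta=(\tilde\alpha,\tilde\beta)$ minimize $\sum_{t\le L}\int_0^{x_t^\top\vartheta}\{F(u)-D_t\}\,du$ over $\vartheta\in\Theta$.

**2. Instrument.** Choose uniformly bounded functions $h_t$ of $H_t$, with the dimension of $b_t$ and with $h_t=0$ for $t\le L$. For a trial value $\beta$ and a variable $z$, put
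$$
p_t(z)=F(\tilde\alpha+z+V_t^\top\beta),\qquad \Delta_t(z)=p_t(z)-p_t(0),\qquad \eta_t^{-1}=\max\{(T-L-t)/2,\ \varepsilon^{-3}\}.
$$
Define recursively
$$
g_t(z)=\begin{cases}h_t,&t\le n,\\ \eta_tR_{t-1}(z)/\Delta_t(z),&t>n,\end{cases}\qquad
\begin{aligned}M_t(z)&=\textstyle\sum_{j\le t}g_j(z)\{D_j-p_j(z)\},\\ R_t(z)&=M_t(z)-M_t(0).\end{aligned} \tag{5.1}
$$
The singularity at $z=0$ is removable. The instrument is $Z(\beta)=M_T(0)$.

**3. Common coefficients.** Let $Z^V(\beta)$ be the same construction with the weights $k_t=1\{t>L\}(V_t-V_{t-1})/F'(x_t^\top\tilde\theta)$. Let $\hat\beta$ be the root of $\sum_iZ_i^V(\beta)=0$ nearest to $N^{-1}\sum_i\tilde\beta_i$.

**4. Causal parameters.** Let $Q$ be a bounded vector of controls computed from $(H_L,D_L)$, with $E[QQ^\top]\succeq cI$. The choice $Q=1$ is allowed. Let $\hat\gamma$ be the coefficient on $A$ in the instrumental variables regression of $Y$ on $(A,Q)$ with instruments $(Z(\hat\beta),Q)$.

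The idea behind (5.1) is as follows. At $\beta=\beta_0$, the sum $M_t(z)$ is a valid instrument when evaluated at the unknown point $z=\alpha-\tilde\alpha$. The function $R_t$ records how this sum depends on $z$. Each of the last $3L$ treatments is used to cancel a fraction of $R_t$. At the end $M_T$ is nearly constant, so it hardly matters where we evaluate it. The computation uses only Taylor polynomials of degree $3L$.

Write $Z=Z(\beta_0)$, and define the *imbalance* $\iota$ of the weights by $\iota^2=E|T^{-1}\sum_th_tf_t|^2$.

**Theorem 1.** *Under the propensity score model and Assumption 3(1)–(2), there is $\varepsilon_0>0$ such that the following holds when $\varepsilon\le\varepsilon_0$ and $\varepsilon^4T\ge1$. There are $\mathcal F_t$-measurable $g_t^*$, equal to zero for $t\le L$, with*
$$
Z=\sum_tg_t^*e_t+r,\qquad E|r|^2\le CT^4e^{-c\varepsilon^4T},\qquad \frac1T\sum_tE|g_t^*-h_t|^2\le C\Big(\varepsilon+\frac{\iota^2}{\varepsilon}\Big).
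$$

Thus any nearly balanced instrument that could be formed from the true residuals can be reproduced without knowing $\alpha$. For inference we let $N\to\infty$ with
$$
T/N\to0,\qquad \varepsilon\to0,\qquad \varepsilon^4T/\log N\to\infty. \tag{5.2}
$$
The choice $\varepsilon=(\log N/T)^{1/8}$ works whenever $\log N\ll T\ll N$. Define
$$
G(\xi)=\frac1T\sum_tE[v_th_t\rho_t^\top\mid\xi],\qquad \gamma_T=E[ZA^\top]^{-1}E[ZA^\top\gamma(\xi)].
$$
Let $U^\perp$ be the population residual of $Y-A^\top\gamma_T$ on $Q$, and put
$$
\Gamma=\frac1T\sum_tE[f_tk_tV_t^\top],\qquad B=\frac1T\sum_tE[U^\perp f_th_tV_t^\top],\qquad \phi=S_hU^\perp-B\Gamma^{-1}S_k .
$$

**Theorem 2.** *Suppose that Assumptions 1–3 and (5.2) hold and that $\iota^2/\varepsilon\to0$. Suppose that $E[G(\xi)]\to G$, which is nonsingular, and that $\operatorname{Var}(\phi)\to\Omega$. Then*
$$
\sqrt{N/T}\,(\hat\gamma-\gamma_T)\xrightarrow{d}\mathcal N\big(0,\ G^{-1}\Omega G^{-\top}\big).
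$$
*With constant effects, $\gamma_T=\gamma_0$. In general, $\gamma_T=G^{-1}E[G(\xi)\gamma(\xi)]+o(1)$.*

The variance has a consistent sandwich estimator. Let $\hat U_i$ be the regression residual, let $\hat A_i$ be the sample residual of $A_i$ on $Q_i$, and evaluate the instruments at $\hat\beta$. Take
$$
\hat G=\frac1N\sum_iZ_i\hat A_i^\top,\qquad \hat B=-\frac1{NT}\sum_i\hat U_i\,\partial_\beta Z_i,\qquad \hat\Gamma=-\frac1{NT}\sum_i\partial_\beta Z_i^V .
$$
Then $\hat\Omega$ is the sample second moment of $\hat\phi_i=T^{-1/2}(Z_i\hat U_i-\hat B\hat\Gamma^{-1}Z_i^V)$.

### 5.3 The Price of the Fixed Effect

Within each unit, project the impulse response off the sensitivity of the log-odds:
$$
a(\xi)=\frac{\sum_tE[v_tw_t\rho_t\mid\xi]}{\sum_tE[v_tw_t^2\mid\xi]},\qquad h_t^*=\rho_t-a(\xi)w_t,\qquad J(\xi)=\frac1T\sum_tE[v_th_t^*h_t^{*\top}\mid\xi].
$$
Suppose that $E[J(\xi)]\to J$. The next theorem shows that no estimator can extract more information than $J$.

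**Theorem 3.** *Let $T/N\to0$. Let $P$ satisfy Assumptions 1–3 with constant effects and with $\alpha$ in a fixed compact subset of the interior of $\mathcal A$. Suppose that $Y=m+\sigma\zeta$, where $m$ is $\mathcal F_T^+$-measurable, $\sigma>0$ is fixed, and $\zeta$ is standard normal and independent of $\mathcal F_T^+$. Fix a vector $\ell\ne0$ and a number*
$$
v<\sigma^2\sup_{u:\,\ell^\top u\ne0}\frac{(\ell^\top u)^2}{u^\top Ju}.
$$
*Then there is a family $\{P_\tau:|\tau|\le\tau_0\}$ through $P$, with constant effects $\gamma_\tau=\gamma_0+O(\sqrt{T/N})$, that satisfies Assumptions 1–3 with constants free of $N$. On this family every estimator $\check\gamma$ obeys*
$$
\liminf_{N\to\infty}\ \sup_\tau\ \frac NT\,E_\tau\big(\ell^\top\check\gamma-\ell^\top\gamma_\tau\big)^2\ge v .
$$

The bound equals $\sigma^2\ell^\top J^{-1}\ell$ when $J$ is nonsingular. It is infinite when $\ell$ lies outside the range of $J$. We attain it in two classes of designs.

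**(E) Exogenous covariates.** The assumptions hold with the whole path of $(V_t,b_t)$ included in both $H_1$ and $\xi$. No stationarity is required.

**(M) Markov feedback.** The pair $(V_t,b_t)$ is a function of an observed state $s_t$ in a fixed finite set. Given $\mathcal F_t^+$, the next state has an unknown unit-specific law $P_\xi(\cdot\mid s_t,D_t)$. Given $\xi$, all $m_0$-step transition probabilities of the chain $s_t$ are at least $c_0$, for known $m_0$ and $c_0$.

**Proposition 3.** *Suppose that Assumptions 1–3 and (5.2) hold, that the design is (E) or (M), and that $J$ is nonsingular.*

1. *There are feasible weights for which Theorem 2 applies with $G=J$.*
2. *Suppose also that the law is as in Theorem 3, and that the population residual of $m-A^\top\gamma_0$ on $Q$ vanishes in mean square. Then the asymptotic variance is $\sigma^2J^{-1}$.*
3. *If $P(J(\xi)\succeq c_1I)\to1$ for a known $c_1>0$, then rescaled weights give $\hat\gamma-E[\gamma(\xi)]\xrightarrow{p}0$.*

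The second part is local efficiency in the usual sense. The controls, such as powers of $\tilde\alpha$, affect precision but not validity.

## 6 When Is the Cumulative Effect Identified?

Let $b_t=1$. Fix $\beta_0$, and let the $V_t$ be marginally independent draws from a fixed bounded law with nonsingular covariance, under which $V_t^\top\beta_0$ has infinite support. Let $\mathcal P_T$ contain all laws of type (E) with these covariates that satisfy Assumptions 1 and 2, with $\alpha\in\mathcal A$, outcomes in $[0,1]$, and a constant effect. The fixed effect may depend arbitrarily on the covariate path.

**Theorem 4.** *Let $F$ satisfy Assumption 3(1).*

1. *If $F$ is not logistic and $\log N\ll T\ll N$, then $\hat\gamma-\gamma_0=O_p(\sqrt{T/N})$ uniformly over $\mathcal P_T$, using the weights of Proposition 3. If the effect varies arbitrarily with $\xi$, its population average can still be estimated consistently.*
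2. *For every $F$, $N$ and $T$, any estimator errs by at least $\frac14\min\{1,\sqrt{T/N}\}$ with probability at least $0.3$ under some law in $\mathcal P_T$. This holds even if $\alpha$ is known.*
3. *If $F$ is logistic, then for every $T$ two laws in $\mathcal P_T$ give the same law to the observed data, and their effects differ by a positive constant that does not depend on $T$.*

The second part shows that $T\ll N$ is necessary for uniformly consistent estimation.

Information obtained from the link alone can be small. If a probit index is equally often 0 and 1, then $J$ is about 0.4% of its unprojected value $T^{-1}\sum_tE[v_t\rho_t^2]$. The formula for $J$ points to two other sources, and both work under the logit.

The first is timing. In design (E) we have $\rho_t=b_t$, so the logit removes only the time-constant part of the effect profile. With $b_t=t/T$ and propensities that are constant over time, one quarter of the information remains.

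The second is feedback. In design (M), the logit loses all information exactly when, for almost every unit, the long-run impulse response is the same in every state. This happens when the state is one lagged treatment. Suppose instead that the state is $V_t=(D_{t-1},D_{t-2})$, with nonzero coefficients $\beta_1$ and $\beta_2$, and that the law of $\alpha$ is fixed. Then $J>0$ unless $\alpha=-(\beta_1+\beta_2)/2$ almost surely (Appendix A.6).

## 7 Conclusion

A single endline outcome can reveal the effect of an entire treatment history despite a time-constant unmeasured confounder. The fixed effect removes one direction of variation from each unit's treatments. The matrix $J$ measures what is left, and a panel only slightly longer than $\log N$ is enough to use it. The static logit model with cumulative exposure is a case in which nothing is left. Open problems include several fixed effects per unit, an unknown link, and confidence intervals for the unweighted average of heterogeneous effects.

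## A Proofs

In the lower bounds we specify laws for $\xi$ and the observed data. Lemma 1(iii) supplies the potential outcomes.

### A.1 Failures of Identification

**Proof of Proposition 1.** We combine a linear posterior mean, as in Diaconis and Ylvisaker (1979), with a quadrature rule that keeps $\alpha$ bounded.

Fix $k\ge1$. Let $\nu$ be the Gauss quadrature measure with $T+1$ nodes for the gamma law with shape and rate both equal to $kT$. It is a probability measure with the same moments as that law up to degree $2T+1$. Its nodes are the eigenvalues of the Jacobi matrix (Golub and Welsch, 1969). This tridiagonal matrix has diagonal entries $1+2j/(kT)$ for $0\le j\le T$ and off-diagonal entries $\sqrt{j(j+kT-1)}/(kT)$ for $1\le j\le T$. By Gershgorin's theorem, every node $y$ satisfies $|y-1|\le5/\sqrt k$.

Let $\lambda$ be the slope of the log-odds, and let $o_t$ be the odds of treatment at $\alpha_0$. Given $\alpha_0$ and the covariates, draw $y$ with probabilities proportional to $\prod_t(1+yo_t)\,\nu(dy)$. Set $\alpha=\alpha_0+\lambda^{-1}\log y$, and choose $k$ large enough that $|\alpha-\alpha_0|\le\delta$.

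The likelihood of the treatments is $y^{TA}\prod_to_t^{D_t}/\prod_t(1+yo_t)$. Given $\alpha_0$, the covariates and the treatments, the law of $y$ is therefore proportional to $y^{TA}\nu(dy)$. Its mean is a ratio of consecutive gamma moments, namely $(kT+TA)/(kT)$. Hence
$$
E[k(y-1)\mid\text{covariates and treatments}]=A .
$$
Put $\bar\gamma=1/(10\sqrt k)$. In the first model let $Y$ be Bernoulli with mean $\frac12+\bar\gamma k(y-1)$, and in the second with mean $\frac12+\bar\gamma A$. Both means lie in $[0,1]$. The effects are $0$ and $\bar\gamma$, and the observed laws coincide. ∎

**Proof of Proposition 2.** The treatment log-likelihood has second derivative in $\alpha$ at most $-cT$ on the convex hull of the three points. So the ratio $q$ of the smallest to the largest of the three likelihoods is at most $e^{-c'}$, for a constant $c'>0$.

For each history, let $\delta$ equal $1/(1-q)$ at a least likely point, $-q/(1-q)$ at a most likely point, and $0$ at the remaining point. The posterior of $\alpha$ is proportional to the likelihood, so $\delta$ has posterior mean zero. Under an intervention $\bar d$, $\alpha$ is uniform and independent of the covariates, so $\delta$ has mean $1/3$.

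Let $Y$ be Bernoulli with mean $\frac12+3\gamma_0A\delta$, which is possible for $|\gamma_0|\le(1-e^{-c'})/6$. Then (4.1) holds. In the observed data, $Y$ is an independent fair coin for every such $\gamma_0$. ∎

### A.2 The Instrument

**Proof of Theorem 1.** We use the notation of Lemma 3 with $\beta=\beta_0$. On $\mathcal E$, the point $z^*=\alpha-\tilde\alpha$ satisfies $|z^*|\le\varepsilon/2$, and $p_t(z^*)=\pi_t$. Put $g_t^*=g_t(z^*)$ on $\mathcal E$ and $g_t^*=0$ otherwise. Since $Z=M_T(z^*)-R_T(z^*)$ on $\mathcal E$,
$$
Z=\sum_tg_t^*e_t-R_T(z^*)1_{\mathcal E}+Z1_{\mathcal E^c}.
$$
We have $|R_T(z^*)|\le2\|R_T\|$ on $\mathcal E$, and $|Z|\le C(T+\sum_{t>n}\|g_t\|)$ always. Lemma 3(b) and (c) then give the bound on $r$.

For $t\le n$, we have $E|g_t^*-h_t|^2\le CP(\mathcal E^c)\le Ce^{-c\varepsilon^3T}\le C\varepsilon$, because $\varepsilon^3T\ge1/\varepsilon$. Each of the remaining $3L$ terms is at most $C(1+\iota^2/\varepsilon^2)$ by Lemma 3(a). Summing proves the last claim. ∎

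### A.3 Asymptotic Normality

**Proof of Theorem 2.** Under (5.2), $e^{-c\varepsilon^4T}$ vanishes faster than any power of $N$. We call terms of this size negligible. Let $\omega=|\tilde\theta-\theta|$.

*Population moments.* Theorem 1 gives $E|T^{-1/2}Z-S_h|^2\to0$. By Azuma's inequality, $S_h$ has bounded moments of every order. Since $E[e_tA\mid\mathcal F_t]=v_t\rho_t/T$, Theorem 1 also gives
$$
E[ZA^\top]=E[G(\xi)]+o(1),\qquad E[ZA^\top\gamma(\xi)]=E[G(\xi)\gamma(\xi)]+o(1).
$$
This proves the claims about $\gamma_T$ and shows that it is bounded.

The vector $Q$ is $\mathcal F_t$-measurable for $t>L$, so $E[ZQ^\top]=E[rQ^\top]$ is negligible. Let $U=Y-A^\top\gamma(\xi)$. By the definition of $\gamma_T$ and Lemma 1(i),
$$
E[Z(Y-A^\top\gamma_T)]=E[ZU]=E[rU],
$$
which is also negligible.

Now let $W$ be $U^\perp$, a coordinate of $Q$, or $1$. Then $E[ZW]$ is negligible and $E[W^4\mid\mathcal F_T^+]\le C$. The variance of $(T^{-1/2}Z-S_h)W$ tends to zero, so
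$$
\frac1{\sqrt{NT}}\sum_iZ_iW_i=\frac1{\sqrt N}\sum_i\big(S_{h,i}W_i-E[S_hW]\big)+o_p(1). \tag{A.1}
$$

*Common coefficients.* For $t>L$ we have $f_tk_t=V_t-V_{t-1}+O(\omega)$. The sum telescopes, so by Lemma 2 the squared imbalance of $k_t$ is $O(1/L)=o(\varepsilon)$. Hence (A.1) with $W=1$ and Lemma 4 both apply to $Z^V$. Summation by parts gives, for unit vectors $u$,
$$
u^\top\Gamma u=\frac1{2T}\sum_{t>L}E\{u^\top(V_t-V_{t-1})\}^2+o(1).
$$
Fix $m$ with $Ke^{-c_0m}\le1/2$. In each block of $m$ periods, with probability at least $1/2$, some $u^\top V_t$ differs from its first value by at least $\sqrt{c_0}$. The squared increments in that block then sum to at least $c_0/m$. Thus $u^\top\Gamma u\ge c$ eventually, and $\Gamma^{-1}$ is bounded.

Let $\Psi(\beta)=(NT)^{-1}\sum_iZ_i^V(\beta)$. By Lemma 4, $\partial_\beta\Psi=-\Gamma+o_p(1)$ uniformly on $|\beta-\beta_0|\le\kappa\varepsilon/2$. Also $\Psi(\beta_0)=O_p((NT)^{-1/2})=o_p(\varepsilon)$. With probability tending to one, $\beta\mapsto\beta+\Gamma^{-1}\Psi(\beta)$ is therefore a contraction of this ball into itself. Its fixed point is the only root in the ball and lies within $o_p(\varepsilon)$ of $\beta_0$. The pilot average is within $O_p(L^{-1/2})=o_p(\varepsilon)$ of $\beta_0$, so this root is $\hat\beta$. It follows that
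$$
\sqrt{NT}(\hat\beta-\beta_0)=\Gamma^{-1}N^{-1/2}\textstyle\sum_iS_{k,i}+o_p(1). \tag{A.2}
$$

*Numerator.* By Lemma 4 and the Cauchy–Schwarz and Chebyshev inequalities, replacing $\beta_0$ by $\hat\beta$ adds
$$
-E\Big[W\,T^{-1}\sum_tf_th_tV_t^\top\Big]\sqrt{NT}(\hat\beta-\beta_0)+o_p(1)
$$
to (A.1). In particular, $(NT)^{-1/2}\sum_iZ_i(\hat\beta)Q_i^\top=O_p(1)$. The sample and population coefficients on $Q$ differ by $o_p(1)$. Writing $\hat Y_i$ for the sample residual of $Y_i$ on $Q_i$, we obtain
$$
\frac1{\sqrt{NT}}\sum_iZ_i(\hat\beta)(\hat Y_i-\hat A_i^\top\gamma_T)=\frac1{\sqrt N}\sum_i(\phi_i-E\phi)+o_p(1). \tag{A.3}
$$
The fourth moment of $\phi$ is bounded, so Lyapunov's theorem gives the limit $\mathcal N(0,\Omega)$.

*Denominator.* We have $E|Z|^2=O(T)$. By Lemma 4 and (A.2), $N^{-1}\sum_i|Z_i(\hat\beta)-Z_i|=O_p(\sqrt{T/N})$. Since $A$ and $Q$ are bounded and $E[ZQ^\top]$ is negligible,
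$$
\hat G=E[ZA^\top]+O_p(\sqrt{T/N})\xrightarrow{p}G .
$$
The left side of (A.3) equals $\hat G\sqrt{N/T}(\hat\gamma-\gamma_T)$, which proves the theorem.

*Variance estimator.* We have $\max_i|\hat U_i-U_i^\perp|=o_p(1)$, so Lemma 4 gives $\hat B-B=o_p(1)$ and $\hat\Gamma-\Gamma=o_p(1)$. The mean-square bounds above, with $E[(U^\perp)^2\mid\mathcal F_T^+]\le C$, give $N^{-1}\sum_i|\hat\phi_i-\phi_i|^2=o_p(1)$. Finally, $E\phi=E[(S_h-T^{-1/2}Z)U^\perp]+o(1)\to0$. Hence $\hat\Omega\xrightarrow{p}\Omega$. ∎

### A.4 The Information Bound

**Proof of Theorem 3.** Fix $u$ with $\ell^\top u\ne0$, and let $\chi(\zeta)$ be $\zeta$ clipped to $[-\bar\zeta,\bar\zeta]$. Regard $m$, $a$, $S_\rho$ and $S_w$ as fixed functions of $\xi$ and the history, computed under $P$.

Under $P_\tau$, draw $\xi$ and $\zeta$ independently, and take $(\xi,\chi(\zeta))$ as the time-constant variable. Keep the conditional laws of the covariates, and set
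$$
\alpha_\tau=\alpha-\frac{\tau\,u^\top a\,\chi(\zeta)}{\sigma\sqrt{NT}},\qquad Y=m+\frac{\tau\,u^\top S_\rho}{\sqrt N}+\sigma\zeta,\qquad \gamma_\tau=\gamma_0+\tau u\sqrt{T/N}.
$$

*The family satisfies the assumptions.* Under $P$, both $m-A^\top\gamma_0$ and $TA-\sqrt TS_\rho$ are unresponsive in the sense of Lemma 1. By Lemma 1(ii) they remain so under $P_\tau$, and $\zeta$ is unresponsive as well. Hence so is $Y-A^\top\gamma_\tau$.

Each treatment probability moves by $O((NT)^{-1/2})$. In the decomposition $TA=(TA-\sqrt TS_\rho)+\sqrt TS_\rho$, only the second term contributes to the impulse responses. They therefore move by $O(\sqrt{T/N})$. The likelihood ratio of $(\xi,\zeta,H_T,D_T)$ has second moment $1+O(1/N)$ under $P$. By Cauchy–Schwarz, Assumption 3(2) persists with new constants. The remaining conditions hold because $|S_\rho|\le C\sqrt T$, $E[\zeta^4\mid\chi(\zeta)]$ is bounded, and $\alpha_\tau\in\mathcal A$ for large $N$.

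*Information.* Reveal the original $\xi$ to the statistician. Write $\zeta$ as a function of $Y$, $\xi$, the history and $\tau$, and differentiate the log-density in $\tau$. The score of one unit, multiplied by $\sqrt N$, is
$$
\frac{\zeta\,u^\top S_\rho-\chi(\zeta)\,u^\top a\,S_w^\tau}{\sigma}+\frac{\tau\,\chi'(\zeta)\,u^\top a\;u^\top S_\rho\,S_w^\tau}{\sigma^2\sqrt N}.
$$
Here $S_w^\tau=S_w+O(N^{-1/2})$ is $S_w$ evaluated at $\alpha_\tau$.

Under $P_\tau$, the variables $S_\rho$ and $S_w$ differ by $O(N^{-1/2})$ from normalized martingales with bounded increments. All their moments are therefore bounded. The law of $(\xi,\zeta,H_T,D_T)$ also approaches its law under $P$ in total variation. Uniformly in $\tau$, the information in the sample is thus
$$
\sigma^{-2}E\big[\zeta\,u^\top S_{h^*}+\{\zeta-\chi(\zeta)\}\,u^\top a\,S_w\big]^2+o(1)\le\sigma^{-2}\big(u^\top Ju+C\|\zeta-\chi(\zeta)\|_{L^2}\big)+o(1).
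$$

The van Trees inequality (Gill and Levit, 1995) applies to absolutely continuous families on $[-\tau_0,\tau_0]$ with information at most $I$. It bounds the maximal mean squared error for $\tau$ below by $(I+\pi^2/\tau_0^2)^{-1}$. Multiply by $(\ell^\top u)^2$. A suitable $u$, with $\bar\zeta$ and $\tau_0$ large, gives the bound $v$. ∎

### A.5 Attaining the Bound

**Proof of Proposition 3.** We first find bounded weights with
$$
T^{-1}\textstyle\sum_tE|h_t-h_t^*|^2\to0,\qquad \iota^2=O(\varepsilon^2+1/L)=o(\varepsilon). \tag{A.4}
$$

In design (E), $\rho_t=b_t$ and $a=\sum_tf_tb_t/\sum_tf_tw_t$. Thus $\sum_tf_th_t^*=0$. Given $H_1$, each $h_t^*$ is a known, uniformly Lipschitz function of $\theta$. For $t>L$, let $h_t$ be its value at $\tilde\theta$. Lemma 2 gives (A.4).

In design (M), let $\Pi$ be the transition matrix of the chain given $\xi$, and let $\mu$ be its stationary law. Let $\psi=(I-\Pi+\mathbf 1\mu^\top)^{-1}(b\pi)$, where $b\pi$ is the function $s\mapsto b(s)\pi(s)$. Define
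$$
\rho^\infty(s)=b(s)+\sum_{s'}\{P_\xi(s'\mid s,1)-P_\xi(s'\mid s,0)\}\psi(s'),\qquad h^\infty=\rho^\infty-w\,\frac{\sum_s\mu f\rho^\infty}{\sum_s\mu fw}.
$$
The chain converges geometrically, uniformly in $\xi$. Hence $\rho_t=\rho^\infty(s_t)+O(e^{-c(T-t)})$ and $h_t^*=h^\infty(s_t)+O(e^{-c(T-t)}+1/T)$. The function $fh^\infty$ has stationary mean zero, so $E|T^{-1}\sum_{t>L}f_th^\infty(s_t)|^2=O(1/T)$.

By Azuma's inequality, the pilot block visits every pair $(s,d)$ at least $cL$ times, except with probability $Ce^{-cL}$. The centered transition counts are martingales, so the empirical transition frequencies have mean squared error $O(1/L)$. Project these frequencies, together with $\tilde\theta$, onto the compact set of parameters allowed by (M). On this set $h^\infty$ is a Lipschitz function of $(\theta,P_\xi)$. Its plug-in estimate, evaluated at $s_t$ for $t>L$, satisfies (A.4).

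By construction, $\sum_tE[v_th_t^*w_t\mid\xi]=0$. So (A.4) gives $E|G(\xi)-J(\xi)|\to0$, which proves the first part.

In the second part, $U^\perp-\sigma\zeta$ is bounded and vanishes in mean square. Therefore $B\to0$ and $\Omega=\sigma^2J$.

For the third part, premultiply $h_t$ by the inverse of the plug-in estimate of $J(\xi)$, with its eigenvalues floored at $c_1/2$. This matrix is bounded and is known after the pilot block, so the bound on the imbalance is preserved. Now $G(\xi)$ is bounded and tends to $I$ in probability. Theorem 2, applied along subsequences, gives the claim. ∎

### A.6 The Cumulative Effect

**Proof of Theorem 4.** For the first part, Hoeffding's inequality gives Assumption 3(2). Also $\rho_t=1$, and the effect is at most one in absolute value. Write $v(\cdot)=F(1-F)$ and $w(\cdot)=F'/v$, and define
$$
j(\alpha)=\min_{a}E_V\big[v(\alpha+V^\top\beta_0)\{1-a\,w(\alpha+V^\top\beta_0)\}^2\big].
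$$
The time averages of $v$, $vw$ and $vw^2$ obey a law of large numbers uniformly over $\alpha\in\mathcal A$. Hence $J(\xi)-j(\alpha)\to0$ in probability, uniformly over the ways in which $\alpha$ may depend on the covariates.

If $j(\alpha)=0$, then $w$ is constant on a compact infinite set. By analyticity it is constant on $\mathbb R$. Since $w$ is the derivative of the log-odds, $F$ is then logistic. For every other link, $j$ is continuous and positive, so $\min_{\mathcal A}j>0$. Any sequence of laws has a subsequence along which $E[J(\xi)]$ and $\operatorname{Var}(\phi)$ converge. Proposition 3 and Theorem 2 apply along it, which proves both claims.

For the second part, let $\alpha$ be a constant. Let $Y$ be Bernoulli with mean $\frac12+\gamma_0T^{-1}\sum_te_t$. Compare $\gamma_0=0$ with $\gamma_0=\frac12\min\{1,\sqrt{T/N}\}$. The $\chi^2$ divergence per unit is at most $\gamma_0^2/T$, so the Kullback–Leibler divergence between the samples is at most $1/4$. Pinsker's inequality and the two-point testing bound give an error of at least $\gamma_0/2$ with probability at least $(1-8^{-1/2})/2>0.3$.

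The third part is Proposition 1 with $\alpha_0$ at the midpoint of $\mathcal A$. ∎

**Lagged treatments under the logit.** With one lag, the next state is $D_t$, so $\rho^\infty$ is constant.

With two lags, write the state as $(d_1,d_2)$ and let $\bar\pi$ be the stationary treatment rate. The function $\psi$ of Appendix A.5 satisfies
$$
\rho^\infty(d_1)=1+\psi(1,d_1)-\psi(0,d_1),\qquad \psi(d_1,d_2)=\psi(0,d_1)-\bar\pi+\pi(d_1,d_2)\rho^\infty(d_1).
$$
Suppose that $\rho^\infty$ is constant. The second equation at $(0,0)$ shows that this constant is positive. The first equation shows that $\psi$ is additive in its two arguments, and the second then shows that $\pi$ is additive too. For the standard logistic link,
$$
F(x)+F(y)-1=\frac{\sinh\frac{x+y}2}{\cosh\frac{x+y}2+\cosh\frac{x-y}2}.
$$
So $\pi(1,1)+\pi(0,0)=\pi(1,0)+\pi(0,1)$ forces $\beta_1\beta_2=0$ or $2\alpha+\beta_1+\beta_2=0$.

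## B Supporting Lemmas

### B.1 Lemmas

Call an integrable function $W$ of $\xi$ and the data *unresponsive* if $E[W\mid\mathcal F_t^+]=E[W\mid\mathcal F_t]$ for all $t$. Such a variable satisfies $E[We_t\mid\mathcal F_t]=0$. The first lemma is the standard basis of g-estimation (Robins, 1994).

**Lemma 1.**

*(i) Under Assumptions 1 and 2, $U=Y-A^\top\gamma(\xi)$ is unresponsive.*

*(ii) If only the treatment probabilities are changed, an unresponsive $W$ remains unresponsive and keeps the same conditional means $E[W\mid\mathcal F_t]$.*

*(iii) Every law that obeys the propensity score model is generated by potential outcomes satisfying Assumption 1. They also satisfy Assumption 2 if $U$ is unresponsive.*

**Lemma 2.** *Under Assumption 3(1)–(2), the pilot error $\omega=|\tilde\theta-\theta|$ satisfies $P(\omega>u)\le Ce^{-cLu^2}$ for all $u>0$.*

For a function $g$ holomorphic on $|z|\le\varepsilon$, let $\|g\|^2$ be the mean of $|g|^2$ on the circle $|z|=\varepsilon$. Parseval's identity gives $\|g-g(0)\|\le\|g\|$, and $|g(z)|\le2\|g\|$ for $|z|\le\varepsilon/2$.

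**Lemma 3.** *Under the conditions of Theorem 1, there is a constant $\kappa\in(0,1/2]$ such that the following hold for every complex $\beta$ with $|\beta-\beta_0|\le\kappa\varepsilon$. With $\mathcal E=\{\omega\le\kappa\varepsilon\}$,*

*(a) $E[\|g_t\|^21_{\mathcal E}]\le C(1+\iota^2/\varepsilon^2)$ for $t>n$;*

*(b) $E[\|R_T\|^21_{\mathcal E}]\le CT^2e^{-c\varepsilon^4T}$;*

*(c) $E[(T+\sum_{t>n}\|g_t\|)^21_{\mathcal E^c}]\le CT^4e^{-c\varepsilon^3T}$.*

**Lemma 4.** *If, in addition, (5.2) holds and $\iota\to0$, then*
$$
E\sup_{|\beta-\beta_0|\le\kappa\varepsilon/2}\Big|T^{-1}\partial_\beta Z(\beta)+T^{-1}\sum_tf_th_tV_t^\top\Big|^2\to0 .
$$

### B.2 Proof of Lemmas

**Proof of Lemma 1.** (i) Put $Y_j=Y(\bar D_j,0,\dots,0)$. The two assumptions give $E[Y_j-Y_{j-1}\mid\mathcal F_j^+]=D_jb_j^\top\gamma(\xi)/T$. Summing over $j\ge t$ yields
$$
E[U\mid\mathcal F_t^+]=E[Y_{t-1}\mid\mathcal F_t^+]-T^{-1}\textstyle\sum_{j<t}D_jb_j^\top\gamma(\xi).
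$$
By Assumption 1, the right side is $\mathcal F_t$-measurable.

(ii) Argue backward from $t=T$. The function $E[W\mid\mathcal F_t^+]$ takes the same value at $D_t=0$ and $D_t=1$, both of which have positive probability. Its average over $D_t$ therefore does not depend on the treatment probability. The next average, over the covariates at time $t$, uses an unchanged conditional law.

(iii) Generate each variable from its conditional law using its own independent uniform noise. Define potential outcomes by substituting treatments. The noise behind $D_t$ is independent of $\mathcal F_t$ and the potential outcomes jointly, which gives Assumption 1. Applying (ii) to the regimes $(1,0,\dots,0)$ and $(0,0,\dots,0)$ from time $t$ onward gives Assumption 2. ∎

**Proof of Lemma 2.** Except with probability $Ke^{-c_0L}$, the Hessian of the pilot objective is at least $cLI$ on $\Theta$. Its gradient at $\theta$ is $-\sum_{t\le L}x_te_t$. On that event, $\omega\le C|\sum_{t\le L}x_te_t|/L$, and Azuma's inequality applies. Since $\omega$ is bounded, the exceptional probability can be absorbed into the stated bound. ∎

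**Proof of Lemma 3.** The real indices $\tilde\alpha+V_t^\top\beta_0$ lie in a fixed compact interval. On a complex neighborhood of this interval, $F$ is holomorphic, its first two derivatives are bounded, and $\operatorname{Re}F'\ge c$. For small $\varepsilon_0$ it follows that, on $|z|\le\varepsilon$,
$$
c\le|\Delta_t(z)/z|\le C,\qquad |\Delta_t(z)-zf_t|\le C\varepsilon(\varepsilon+\omega).
$$
By induction, all functions in (5.1) are holomorphic in $(z,\beta)$, and
$$
\|g_t\|\le C\eta_t\|R_{t-1}\|/\varepsilon\qquad(t>n). \tag{B.1}
$$
Since $R_n=-\sum_{t\le n}h_t\Delta_t$ and $T-n\le3\varepsilon T$,
$$
\|R_n\|\le C\varepsilon T\Big(\Big|T^{-1}\sum_th_tf_t\Big|+\varepsilon+\omega\Big)\le CT. \tag{B.2}
$$

*One step.* Put $\mu_t=\pi_t-p_t(0)$. For $t>n$ it is $\mathcal F_t$-measurable, and $|\mu_t|\le C(\omega+\kappa\varepsilon)$. Substituting $D_t-p_t(z)=e_t+\mu_t-\Delta_t(z)$ into (5.1) gives
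$$
R_t=(1-\eta_t)R_{t-1}+(e_t+\mu_t)\{g_t-g_t(0)\}.
$$
The residual $e_t$ has conditional mean zero, and $\eta_t^2/\varepsilon^2\le\varepsilon\eta_t$. By (B.1), for a constant $C_1$ that does not depend on $\kappa$,
$$
E[\|R_t\|^2\mid\mathcal F_t]\le\Big[\big\{1-\eta_t+C_1\eta_t(\omega/\varepsilon+\kappa)\big\}^2+C_1\varepsilon\eta_t\Big]\|R_{t-1}\|^2. \tag{B.3}
$$
Choose $\kappa$ with $2C_1\kappa\le0.1$, and then $\varepsilon_0\le\kappa$. On $\mathcal E$ the bracket is at most $(1-0.9\eta_t)^2+0.1\eta_t\le1-\eta_t$.

*Parts (a) and (b).* Let $m_t=E[\|R_t\|^21_{\mathcal E}]$. The event $\mathcal E$ belongs to $\mathcal F_L^+$, so $m_t\le(1-\eta_t)m_{t-1}$ for $t>n$. In the last $L$ periods $\eta_t=\varepsilon^3$. With (B.2), this proves (b).

Next, $\eta_{t+1}^{-1}\ge\eta_t^{-1}-1/2$, so
$$
\eta_{t+1}^2m_t\le\frac{1-\eta_t}{(1-\eta_t/2)^2}\,\eta_t^2m_{t-1}\le\eta_t^2m_{t-1}.
$$
We have $\eta_{n+1}\le2/L$, and (B.2) gives $m_n\le C\varepsilon^2T^2(\iota^2+\varepsilon^2)$. Thus $\eta_t^2m_{t-1}\le C(\iota^2+\varepsilon^2)$ for all $t>n$. Now (B.1) proves (a).

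*Part (c).* On $\mathcal E^c$ we have $\varepsilon\le\kappa<\omega/\varepsilon$. The bracket in (B.3) is then at most
$$
\exp(5C_1\eta_t\omega/\varepsilon)\le\exp(5C_1\varepsilon\omega^2/\kappa).
$$
Iterate over at most $3L$ periods and use (B.1) and (B.2). The expectation in (c) is then at most $CT^4E[e^{C\varepsilon L\omega^2}1_{\mathcal E^c}]$. By Lemma 2, $E[e^{2c'L\omega^2}]\le C$ for some $c'>0$. Shrink $\varepsilon_0$ so that the exponent $C\varepsilon L\omega^2$ is at most $c'L\omega^2$. Then
$$
E[e^{C\varepsilon L\omega^2}1_{\mathcal E^c}]\le Ce^{-c'L\kappa^2\varepsilon^2},
$$
which proves (c). ∎

**Proof of Lemma 4.** Write $Z(\beta)=Z_1(\beta)+Z_2(\beta)$, where the two terms sum over $t\le n$ and $t>n$. Uniformly on the ball,
$$
\partial_\beta Z_1=-\sum_{t\le n}F'(\tilde\alpha+V_t^\top\beta)\,h_tV_t^\top=-\sum_{t\le T}f_th_tV_t^\top+O\{T(\varepsilon+\omega)\}.
$$
Next, $Z_2=\sum_{t>n}g_t(0)(e_t+\mu_t)$, and $|\mu_t|\le C\varepsilon$ on $\mathcal E$. Use orthogonality for the terms in $e_t$ and Cauchy–Schwarz for the terms in $\mu_t$. For every complex $\beta$ with $|\beta-\beta_0|\le\kappa\varepsilon$, Lemma 3 then gives
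$$
E|Z_2(\beta)|^2\le C(1+\varepsilon^2L)\,L\,(1+\iota^2/\varepsilon^2)+CT^4e^{-c\varepsilon^3T}\le C\varepsilon^2T^2(\varepsilon^2+\iota^2)+o(1).
$$
The function $Z_2$ is holomorphic in $\beta$. By Cauchy's estimate and the mean value inequality, the supremum of $|\partial_\beta Z_2|^2$ on the ball of half the radius is at most $C\varepsilon^{-2}$ times the average of $|Z_2|^2$ on the full complex ball. Taking expectations gives
$$
E\sup|T^{-1}\partial_\beta Z_2|^2\le C(\varepsilon^2+\iota^2)+o(1)\to0 .
$$
Since $E\omega^2=O(1/L)\to0$, the lemma follows. ∎
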